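# The Little Bootstrap When the Error Distribution Is Unknown: X-Fixed Prediction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression equation is chosen by a search through the data, its residual sum of squares understates its prediction error. Breiman's little bootstrap estimates the correction by adding noise to the responses and repeating the search. The theorem behind it assumes normal errors of known variance. For other errors the method can be badly biased.

We give a weighted little bootstrap for i.i.d. errors with an unknown density. The density lies in a given compact family, whose members have mean zero, finite variance, and characteristic functions that vanish on no interval. With $N$ cases and $M$ variables, suppose that $M\le\rho N$ for some $\rho<1/2$. Suppose also that either the average of $1/(1-\text{leverage})$ is bounded or the characteristic functions have no zeros. Then the relative bias of the prediction error estimate tends to zero, uniformly over designs, coefficients and measurable selection rules. Under a further chi-square condition on shifts of the density, a second version consistently estimates the realized prediction errors of all the submodels at once.

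The constant $1/2$ is sharp. For errors with an exponential moment it can be raised to $1$ if the errors are symmetric or the signal is bounded in mean square. The main results are limit theorems, without rates.

**Key Words:** subset selection, covariance penalty, non-normal errors, deleted residuals.

## 1. INTRODUCTION

Best subsets and stepwise programs hand the analyst a sequence of submodels. To choose one, and to say how good it is, one needs estimates of prediction error that allow for the search. Breiman [1992] obtained such estimates by perturbing the responses with normal noise of variance $t^2\sigma^2$. His Theorem 4.2 says that the resulting statistic has the right expectation, except that the true coefficients are divided by $\sqrt{1+t^2}$. It requires normal errors, known $\sigma^2$ and a scale invariant search.

Normality is the hardest of these to give up. When there are only a few cases per variable, the fitted coefficients need not be close to normal, and the residuals do not have the distribution of the errors. This paper shows that normality can nevertheless be dropped, and finds how many cases per variable that takes.

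### 1.1 Earlier work

The normal theory has been developed by Stein [1981], Ye [1998] and Efron [2004]. Tian [2020] proved consistency for expected prediction error when the selected models are small. Oliveira, Lei and Tibshirani [2024] gave an exactly unbiased estimate for any rule at an inflated noise level, which removes scale invariance. Liu, Panigrahi and Soloff [2024] reduced the variance by antithetic perturbations and allowed asymptotically normal sufficient statistics. Chattopadhyay, Liu and Panigrahi [2026] extended the variance analysis to rules with jumps.

For a *known* non-normal law there are unbiased risk formulas due to Averkamp and Houdré [2006] and Raphan and Simoncelli [2011]. The Fourier multiplier in Section 3.2 is theirs. For an unknown law, the closest result is that of Wainwright [2025]. It gives upper bounds on the realized error and permits unequal variances. Its main theorem is for symmetric errors and firmly non-expansive rules, which excludes subset selection.

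Here the law is unknown and may be skewed, the rule is arbitrary, and the error is estimated rather than bounded.

### 1.2 Notation and statement of the problem

Let $y=\mu^*+\varepsilon$, where $\mu^*=X\beta^*$ and $X$ is a fixed $N\times M$ matrix of rank $M$. The $\varepsilon_n$ are i.i.d. with density $f$, mean zero, variance $\sigma^2$ and characteristic function $\varphi$.

Let $H$ be the projection on the columns of $X$, with diagonal entries $h_n$. Put $\hat\mu_M=Hy$, $r=y-Hy$, $\mathrm{RSS}_M=\|r\|^2$ and $\hat\sigma^2=\mathrm{RSS}_M/(N-M)$. If $h_n<1$, the deleted residual is

$$e_n=\frac{r_n}{1-h_n}=\varepsilon_n+\sum_{j\ne n}c_{nj}\varepsilon_j,\qquad \sum_{j\neq n} c_{nj}^2=\frac{h_n}{1-h_n},\tag{1.1}$$

where $c_{nj}=-H_{nj}/(1-h_n)$.

A *rule* is any list $\hat\mu(0),\dots,\hat\mu(M)$ of Borel functions of $y$ with values in the column space of $X$. The main example is least squares on a selected subset of each size $J$. The model error and prediction error are

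$$\mathrm{ME}(J)=\|\hat\mu(J)-\mu^*\|^2,\qquad \mathrm{PE}(J)=N\sigma^2+\mathrm{ME}(J).$$

Write $g_J=\hat\mu_M-\hat\mu(J)$ and $\mathrm{RSS}(J)=\|y-\hat\mu(J)\|^2$. Then

$$\mathrm{ME}(J)=\mathrm{RSS}(J)-\mathrm{RSS}_M+\|H\varepsilon\|^2-2(\varepsilon,g_J).$$

As in Breiman's paper, the task is to find an estimate $B_J$ of $(\varepsilon,g_J)$. Given one, set

$$\widehat{\mathrm{PE}}(J)=\mathrm{RSS}(J)-\mathrm{RSS}_M+(N+M)\hat\sigma^2-2B_J .$$

### 1.3 Plan and results

Section 2 gives an example in which the normal little bootstrap is off by a factor of three. Section 3 introduces the weighted version and shows that it is asymptotically unbiased under the conditions of Section 3.1. Section 4 adds a condition on the density and passes from expected to realized errors. Section 5 shows that both results fail at two cases per variable. The longer proofs are in the technical appendix.

## 2. NORMAL PERTURBATIONS CAN MISLEAD

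Let variable $m$ be the indicator of case $m$, for $m\le M$. Take $\beta^*=0$ and $f(x)=e^{-|x|}/2$, so that $\sigma^2=2$. Delete variable $m$ when $|\hat\beta_m|\le1$. The first $M$ coordinates of $g$ are then $G(y_m)$, where $G(x)=x\,1(|x|\le1)$, and the rest are zero. Hence

$$E(\varepsilon,g)=M(2-5/e)\approx .16M .$$

Let $\phi_s$ be the $N(0,s^2)$ density. With $\varepsilon_1\sim N(0,t^2\sigma^2I)$, Breiman's statistic has expectation

$$t^{-2}E(\varepsilon_1,g(y+\varepsilon_1))=-M\sigma^2\int G\cdot(f'*\phi_{t\sigma}).$$

As $t\to0$ this tends to $2M(1-2/e)\approx .53M$.

Making $t$ small replaces $xf(x)$ by $-\sigma^2f'(x)$, and these agree only for the normal density. The perturbations have to be weighted to suit the error law.

## 3. THE WEIGHTED LITTLE BOOTSTRAP

### 3.1 Assumptions

**Definition 3.1.** *A family $\mathcal F$ of mean zero densities is admissible if it is compact in the norm $\|f\|_*=\int(1+x^2)|f(x)|\,dx$, and no member has a characteristic function that vanishes on an interval.*

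Fix an admissible $\mathcal F$ and constants $0<\rho<1$ and $0<D<\infty$. The analyst knows these, but not $f\in\mathcal F$. All designs have $M\le\rho N$. We work in any one of three settings.

- **(A)** $\rho<1/2$, and condition (3.1) below holds.
- **(B)** Every member of $\mathcal F$ is symmetric and has an exponential moment, and (3.1) holds.
- **(C)** Every member of $\mathcal F$ has an exponential moment, and $\|\mu^*\|^2\le DN$.

An exponential moment means $Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$. The side condition is:

$$\text{all designs have }\frac1N\sum_n\frac1{1-h_n}\le D,\quad\text{or no member's }\varphi\text{ has a real zero.}\tag{3.1}$$

In (A) and (B) the coefficients are unrestricted. Normal errors, with $\sigma$ in a compact subset of $(0,\infty)$, fall under (B) with no leverage condition.

Limits are taken as $N\to\infty$. *Uniformly* means over $f\in\mathcal F$, over the designs and coefficients allowed by the setting, and over all rules.

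### 3.2 Perturbing one case

When the leverage condition in (3.1) is being used, put $d_n(y)=e_n$. Otherwise put $d_n(y)=y_n$. Either way $d_n=\varepsilon_n+m_n$, where $m_n$ does not involve $\varepsilon_n$.

A *weight* consists of a bounded Borel function $k$ vanishing outside some $[-A,A]$, and a cutoff $L\le\infty$. A *step* from $y$ goes as follows. Draw a case $\nu$ uniformly from $\{1,\dots,N\}$ and, independently, $a$ uniformly from $[-A,A]$. Add $a$ to $y_\nu$, and call the result $\tilde y$. Record the score

$$s=2A\,k(a)\,1(|d_\nu(\tilde y)|\le L).$$

The *defect* of the weight is

$$\mathrm{def}=\frac1N\sum_nE\int\big|1(|x+m_n|\le L)\,(f*k)(x)-xf(x)\big|\,dx .$$

The following finite sample identity replaces the normal one. In it, $y^{n,x}$ is $y$ with $\varepsilon_n$ set equal to $x$.

**Proposition 3.2.** *Let $v:\mathbb R^N\to[-\kappa,\kappa]^N$ be Borel. Then*

$$N\,E[s\,v_\nu(\tilde y)]=\sum_nE\int v_n(y^{n,x})\,1(|x+m_n|\le L)\,(f*k)(x)\,dx .$$

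*This differs from $E(\varepsilon,v(y))$ by at most $N\kappa\,\mathrm{def}$.*

*Proof.* Condition on $\nu=n$ and on the other errors, and substitute $x=\varepsilon_n+a$. This gives the identity. Compare it with $E\,\varepsilon_nv_n(y)=E\int v_n(y^{n,x})\,xf(x)\,dx$. ∎

So we want $f*k$ to be close to $xf(x)$. Formally, $k$ should have Fourier transform $-i\varphi'/\varphi$. Adding a ridge term, as Hall and Meister [2007] do in deconvolution, gives

$$k(a)=\frac1{2\pi}\int e^{-i\xi a}\,\frac{-i\varphi'(\xi)\overline{\varphi(\xi)}}{|\varphi(\xi)|^2+\lambda}\,e^{-t^2\sigma^2\xi^2/2}\,d\xi .\tag{3.2}$$

For normal errors and $\lambda=0$ this is $a\phi_{t\sigma}(a)/t^2$. That is Breiman's weighting, applied to one case at a time.

The cutoff matters when $\varphi$ has zeros. If $\varphi(\xi_0)=0$, every integrable $k$ has $\|f*k-xf\|_1\ge|\varphi'(\xi_0)|$, which is positive for uniform errors. But $f*k$ can still approximate a smoothed version of $xf$ in the supremum norm. The cutoff confines the integral to an interval of length $2L$, where that is enough.

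**Proposition 3.3.** *In each setting, given $f_0\in\mathcal F$ and $\eta>0$, there is a weight with the following property. Its defect is at most $\eta$ for all $f$ in a neighborhood of $f_0$ in $\mathcal F$, all $N$, and all allowed designs and coefficients.*

### 3.3 Choosing the weight from the data

In settings (A) and (B), fix $\rho_1\in(\rho,1)$, with $\rho_1<1/2$ in (A). Let $S=\{n:h_n\le\rho_1\}$. Since $\sum h_n=M$, we have $|S|\ge(1-\rho/\rho_1)N$. For a candidate $\tilde f$ with characteristic function $\tilde\varphi$, put

$$Q(\tilde f)=\frac1{|S|}\sum_{n\in S}\int\Big|e^{i\xi e_n}-\tilde\varphi(\xi)\prod_{j\ne n}\tilde\varphi(c_{nj}\xi)\Big|^2\phi_1(\xi)\,d\xi .$$

El Karoui and Purdom [2018] proposed deconvolving deleted residuals, using a normal approximation that comes from a random design. No such approximation is made here.

In setting (C), take $\xi_0=(1-\rho)/(2\sqrt D)$ and

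$$Q(\tilde f)=\int_{-\xi_0}^{\xi_0}|V(\xi)|\,d\xi,\qquad V(\xi)=\frac1N\sum_n\{\tilde\varphi(\xi)r_n+i(1-h_n)\tilde\varphi'(\xi)\}e^{i\xi y_n}.$$

This is a regression form of the identification argument of Kotlarski [1967].

**Proposition 3.4.** *There are nonrandom numbers $q(\tilde f)$, depending also on $f$, $X$ and $\beta^*$, such that:*

*(a) for each $\tilde f\in\mathcal F$, $Q(\tilde f)-q(\tilde f)\to0$ in probability, uniformly;*

*(b) $q(\tilde f)-q(f)\le C_0\|\tilde f-f\|_*$;*

*(c) for each $\delta>0$ there is $\gamma>0$ such that $q(\tilde f)-q(f)\ge\gamma$ whenever $\|\tilde f-f\|_*\ge\delta$.*

*The constants $C_0$ and $\gamma$ do not depend on $N,f,\tilde f,X$ or $\beta^*$.*

Fix $\eta>0$. By Proposition 3.3 and compactness, there is $\delta>0$ such that each open ball of radius $\delta$ in $\mathcal F$ has a single weight with defect at most $\eta$ throughout. Take $\gamma$ from (c). Let $f_1,\dots,f_K$ be a $\gamma/(2C_0)$-net of $\mathcal F$, and attach to $f_l$ the weight for the ball centered at $f_l$.

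Fix also $\kappa>0$, and let $[g]$ denote $g$ with its coordinates clipped to $[-\kappa,\kappa]$. The procedure is:

i) Compute probabilities $p_l$ proportional to $\{\gamma/2+\min_jQ(f_j)-Q(f_l)\}_+$.

ii) For each $l$, take a step from $y$ with the $l$th weight. Rerun the rule on $\tilde y$ and compute $Ns\,[g_J(\tilde y)]_\nu$.

iii) Average over any number of repetitions of ii), getting $B_J^{(l)}$.

iv) Set $B_J=\sum_lp_lB_J^{(l)}$.

**Theorem 3.5.** *Let $\mathcal F$ be admissible and assume (A), (B) or (C). The constants $\kappa$ and $\eta$ can be chosen, depending only on $N$, $\mathcal F$ and the setting, so that*

$$\max_J\frac{|EB_J-E(\varepsilon,g_J)|}{N+E\|g_J\|^2}\to0\tag{3.3}$$

*uniformly, among rules with all $E\|g_J\|^2$ finite. Consequently $E\,\widehat{\mathrm{PE}}(J)/E\,\mathrm{PE}(J)\to1$, uniformly and for all $J$ at once.*

The proofs of Propositions 3.3 and 3.4 and of the theorem are in the appendix.

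Knowledge of $\mathcal F$ can be relaxed. Suppose the theorem applies to each of $\mathcal F_1\subset\mathcal F_2\subset\cdots$. Use the procedure for $\mathcal F_{j(N)}$, with $j(N)\to\infty$ so slowly that its uniform error still tends to zero. This works for every member of the union.

For example, let $\mathcal F_j$ consist of the mean zero densities with total variation at most $j$ and $Ee^{|\varepsilon_1|/j}\le j$. It is compact by Helly's theorem, and its characteristic functions are analytic. So in settings (A), with the leverage condition, and (C), one procedure serves every mean zero density of bounded variation with an exponential moment. Uniform and centered exponential errors are included. Setting (A) also allows heavy tails, such as $t$ errors with more than two degrees of freedom.

## 4. ESTIMATING THE ERROR ACTUALLY INCURRED

An estimate with the right expectation need not be close to $(\varepsilon,g_J)$, and so need not select a good submodel. Ordentlich [2020] exhibits this failure for arbitrary denoisers, and uses randomization to get around it on the binary symmetric channel.

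We now assume also that the members of $\mathcal F$ are positive and that, for every $A<\infty$,

$$C_A=\sup_{f\in\mathcal F}\ \sup_{|a|\le A}\int\frac{f(x-a)^2}{f(x)}\,dx<\infty .\tag{4.1}$$

The integral is locally bounded in $a$ whenever $\log f$ is Lipschitz, as for Laplace, logistic and $t$ errors. By convexity it is at most $e^{a^2/\sigma_0^2}$ for any law with an independent $N(0,\sigma_0^2)$ component.

Fix an integer $R\ge2$ and let $b=\lceil\log^2N\rceil$. For each weight, replace ii) and iii) by the following.

ii′) Starting at $y^{(0)}=y$, take $Rb$ successive steps, giving $y^{(1)},\dots,y^{(Rb)}$. Let $z_j$ be the vector equal to $Ns_j$ at the case $\nu_j$ changed in step $j$, and zero elsewhere. For $u=1,\dots,R$, let $\bar z_u$ be the average of the $z_j$ with $(u-1)b<j\le ub$. Put $v_{uJ}=[g_J(y^{(ub)})]$.

iii′) A *pass of length* $\ell$ starts with $w=0$ and runs through $u=\ell,\ell-1,\dots,1$. At stage $u$ it finds the vector $v$ among the $\pm v_{uJ}$ that maximizes $(\bar z_u-w,v)$, breaking ties in a fixed order. It then adds $v/(\kappa\sqrt R)$ to $w$. Call the final vector $W_\ell$, and set

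$$B_J^{(l)}=\frac1R\sum_{\ell=0}^{R-1}\big(W_\ell,[g_J(y)]\big).$$

A pass moves from the most perturbed data toward the original data, building a stand-in for $\varepsilon$. It cannot be badly wrong at many stages, because each correction of a large mistake brings $w$ closer to $\varepsilon$. By (4.1), all the data sets in the chain have nearly the same law. So the original data behave like a typical stage.

The update is of the kind used by Hébert-Johnson et al. [2018]. The averaging over lengths follows the online-to-batch conversion of Cesa-Bianchi, Conconi and Gentile [2004].

**Theorem 4.1.** *Add (4.1) to the assumptions of Theorem 3.5. Then $\kappa,\eta,R$ can be chosen, depending only on $N$, $\mathcal F$ and the setting, so that*

$$E\max_J\frac{|B_J-(\varepsilon,g_J)|}{N+\|g_J\|^2}\to0\tag{4.2}$$

*uniformly. Consequently, if $\hat J$ minimizes $\widehat{\mathrm{PE}}(J)$, then*

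$$\max_J\left|\frac{\widehat{\mathrm{PE}}(J)}{\mathrm{PE}(J)}-1\right|\to0,\qquad \frac{\mathrm{PE}(\hat J)}{\min_J\mathrm{PE}(J)}\to1$$

*in probability, uniformly.*

The proof is in the appendix.

## 5. WHY TWO CASES PER VARIABLE?

If every design point occurs twice, the residuals show only differences of errors. These have the same law under $f(x)$ as under $f(-x)$. The next theorem shows that the fitted values cannot make up for this loss.

**Theorem 5.1.** *There is an admissible family of two densities, with exponential moments, satisfying (4.1), and with characteristic functions free of real zeros, for which the following hold.*

*(a) For $N=2M$ there are designs with all leverages equal to $1/2$, and rules, such that no statistics $B_J$ satisfy (4.2) uniformly in $f$ and $\beta^*$. Nor do any statistics with $\sup_{f,\beta^*}EB_J^2<\infty$ for each $N$ satisfy (3.3).*

*(b) For each $\rho\in(1/2,1)$ the same failures occur with $M=\lfloor\rho N\rfloor$, an orthogonal design, and least squares on a selected subset.*

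The proof is in the appendix. Our statistics are bounded for each $N$, so they belong to the class considered in (a). Thus $1/2$ is sharp in setting (A). Also, symmetry cannot be dropped from (B), nor the bound on the signal from (C).

## 6. Conclusions

Normality is not essential to the little bootstrap. Under the conditions of Section 3.1, the data determine enough of the error law to give asymptotically unbiased estimates for every rule. With (4.1), they also determine the realized prediction errors and a nearly best submodel in the sequence.

The results have limits. Errors are measured on the scale of PE, which is at least $N\sigma^2$, so the theorems are informative about ME mainly when $M$ is proportional to $N$. Theorem 4.1 does not cover errors of bounded support. We give no rates, and the net of Section 3.3 is a device for the proof rather than a practical tuning method.

## Technical Appendix

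Compactness of $\mathcal F$ implies that $\varepsilon_1^2$ is uniformly integrable and that $\sigma^2$ is bounded away from zero and infinity. Constants $C$ and terms $o(1)$ are uniform in the sense of Section 3.1. They may depend on tuning constants that are being held fixed.

### Proof of Proposition 3.3

Suppose first that we are using the second alternative in (3.1). Wiener's theorem [1932] states that the translates of an integrable function span a dense subspace of $L^1$ if its Fourier transform has no real zero. Approximate $xf_0$ by a finite combination of translates of $f_0$, and replace each translate by an average over a short interval. This gives a bounded $k$ of compact support with $\|f_0*k-xf_0\|_1\le\eta/2$. With $L=\infty$, the defect under $f$ is at most

$$\eta/2+(\|k\|_1+1)\|f-f_0\|_* .$$

In the remaining cases $N^{-1}\sum Ed_n^2\le C$, since $Ee_n^2=\sigma^2/(1-h_n)$ and $Ey_n^2=\sigma^2+\mu_n^{*2}$. Also

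$$\mathrm{def}\le\sup_m\int_{|x+m|\le L}|f*k-xf|\,dx+\frac1N\sum_nE|\varepsilon_n|1(|d_n|>L).\tag{A1}$$

The last term is at most $(NL)^{-1}\sum E|\varepsilon_nd_n|\le C/L$. Fix $L$ to make it at most $\eta/4$.

Let $\varphi$ and $\sigma$ now belong to $f_0$, and put $F_t=(xf_0)*\phi_{t\sigma}$. Fix $t>0$ so that $\|F_t-xf_0\|_1\le\eta/4$. For $k$ as in (3.2), Fourier inversion gives

$$\|f_0*k-F_t\|_\infty\le\frac1{2\pi}\int|\varphi'(\xi)|\frac{\lambda}{|\varphi(\xi)|^2+\lambda}e^{-t^2\sigma^2\xi^2/2}\,d\xi .$$

As $\lambda\to0$, the integrand tends to zero except where $\varphi=0$ and $\varphi'\ne0$. Such points are isolated zeros, hence countable. By dominated convergence we can fix $\lambda>0$ so that the bound is at most $\eta/(16L)$.

The function $k$ is real and bounded, and it tends to zero at infinity by the Riemann-Lebesgue lemma. Truncating it to a large interval $[-A,A]$ therefore changes $f_0*k$ by at most $\eta/(16L)$ everywhere.

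At $f=f_0$, the first term of (A1) is now at most $2L\cdot\eta/(8L)+\eta/4=\eta/2$. At other $f$ it is larger by at most $(\|k\|_1+1)\|f-f_0\|_*$. ∎

### Proof of Proposition 3.4

**Settings (A) and (B).** Put $\Gamma=\rho_1/(1-\rho_1)$. By (1.1), $\sum_jc_{nj}^2\le\Gamma$ for $n\in S$. For a finite sequence $c$, write

$$\Pi_c(\xi)=\prod_j\varphi(c_j\xi),\qquad \Psi_c=\varphi\,\Pi_c,$$

and use tildes for the same functions under $\tilde f$. Take $q=EQ$. Since $Ee^{i\xi e_n}=\Psi_{c_n}(\xi)$,

$$q(\tilde f)-q(f)=\frac1{|S|}\sum_{n\in S}\int|\tilde\Psi_{c_n}-\Psi_{c_n}|^2\phi_1 .\tag{A2}$$

The two densities have the same mass and mean, so $|\tilde\varphi(\xi)-\varphi(\xi)|\le\xi^2\|\tilde f-f\|_*/2$. Telescoping the product gives

$$|\tilde\Psi_c(\xi)-\Psi_c(\xi)|\le(1+\Gamma)\xi^2\|\tilde f-f\|_*/2 .\tag{A3}$$

The left side is also at most 2, and (b) follows.

For (a), each summand of $Q$ is a function of $e_n$ whose first two derivatives are bounded by 2. The linear map from $\varepsilon$ to $(e_n)_{n\in S}$ has norm at most $1/(1-\rho_1)$. So, as a function of $\varepsilon$,

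$$\|\nabla Q\|^2\le C/N,\qquad |\partial_j^2Q|\le C/N .$$

Clipping the errors to $[-T,T]$ changes $Q$ in $L^1$ by at most $C\{E\varepsilon_1^21(|\varepsilon_1|>T)\}^{1/2}$. With clipped errors, redrawing the $j$th changes $Q$ by at most $2T|\partial_jQ|+2T^2C/N$. The Efron-Stein inequality bounds the variance by half the sum of the expected squared changes, which is $O(1/N)$. Let $N\to\infty$ and then $T\to\infty$.

Suppose (c) fails. By (A2), compactness and (A3), there are $f\ne\tilde f$ in $\mathcal F$ and sequences $c^k$, with $\sum_j(c^k_j)^2\le\Gamma$, such that $\int|\tilde\Psi_{c^k}-\Psi_{c^k}|^2\phi_1\to0$. These functions have a common Lipschitz constant, so

$$\tilde\Psi_{c^k}(\xi)-\Psi_{c^k}(\xi)\to0\quad\text{for every }\xi.\tag{A4}$$

*In setting (B),* the law with characteristic function $\Psi_{c^k}$ has $p$th cumulant equal to that of $f$ times $1+\sum_j(c_j^k)^p$. Its moments of each order are therefore bounded in $k$, and the same holds for $\tilde f$. By (A4), along a subsequence the two laws converge to a common limit, together with all their moments.

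For even $p$ the multiplier is at least 1, so $f$ and $\tilde f$ have the same even cumulants. Their odd cumulants vanish. A law with an exponential moment is determined by its moments, so $f=\tilde f$, a contradiction.

*In setting (A),* $\Gamma<1$. We use a local form of the metric of Gabetta, Toscani and Wennberg [1995],

$$G(T)=\sup_{0<|\xi|\le T}|\tilde\varphi(\xi)-\varphi(\xi)|/\xi^2<\infty .$$

Telescoping gives $|\tilde\Pi_{c^k}-\Pi_{c^k}|(\xi)\le\Gamma\xi^2G(\sqrt\Gamma|\xi|)$. Together with (A4),

$$|\tilde\varphi(\xi)-\varphi(\xi)|\ \liminf_k|\Pi_{c^k}(\xi)|\le\Gamma\xi^2G(\sqrt\Gamma|\xi|).\tag{A5}$$

For small $T$ and $|\xi|\le T$ we have $|\Pi_{c^k}(\xi)|\ge1-\sigma^2\xi^2/2\ge\sqrt\Gamma$. Then (A5) gives $G(T)\le\sqrt\Gamma\,G(T)$, so $G(T)=0$.

To move outward, arrange each $c^k$ in decreasing order of absolute value and pad it with zeros, so that $(c_j^k)^2\le1/j$. Pass to a subsequence along which $c_j^k\to c_j$ for every $j$. Fix $\xi$. For $j>\sigma^2\xi^2$,

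$$|\varphi(c_j^k\xi)|\ge1-\tfrac12\sigma^2\xi^2(c_j^k)^2\ge\exp\{-\sigma^2\xi^2(c_j^k)^2\}.$$

These factors have product at least $e^{-\sigma^2\xi^2}$. The finitely many others converge to $|\varphi(c_j\xi)|$. So the lower limit in (A5) is positive unless $\varphi(c_j\xi)=0$ for some $j$.

By Definition 3.1, the exceptional $\xi$ form a countable union of closed nowhere dense sets. Their complement is dense by Baire's theorem. By (A5) and continuity, $G(T)=0$ now implies $G(T/\sqrt\Gamma)=0$. Iterating gives $f=\tilde f$, again a contradiction.

**Setting (C).** The variable $r_n-(1-h_n)\varepsilon_n$ has mean zero and is independent of $y_n$. Hence

$$EV(\xi)=i\,(\tilde\varphi'\varphi-\tilde\varphi\varphi')(\xi)\cdot\frac1N\sum_n(1-h_n)e^{i\xi\mu_n^*}.$$

For $|\xi|\le\xi_0$, the last factor has modulus at most 1 and at least $1-\rho-|\xi|\sqrt D\ge(1-\rho)/2$. Take $q(\tilde f)=\int_{-\xi_0}^{\xi_0}|EV|$. Then $q(f)=0$, and (b) holds because $|\tilde\varphi-\varphi|$ and $|\tilde\varphi'-\varphi'|$ are at most $\|\tilde f-f\|_*$.

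The quantity $\int_{-\xi_0}^{\xi_0}|\tilde\varphi'\varphi-\tilde\varphi\varphi'|$ is continuous in $(f,\tilde f)$. If it is zero, then $\tilde\varphi/\varphi=1$ near the origin, and $f=\tilde f$ by analyticity. Compactness now gives (c).

For (a), write $e^{i\xi y_n}=a_n+Z_n$, where $a_n$ is the mean, and put $P=I-H$. Then

$$\sum_nr_ne^{i\xi y_n}=\sum_{n,j}P_{nj}a_n\varepsilon_j+\sum_nP_{nn}\varepsilon_nZ_n+\sum_{n\ne j}P_{nj}\varepsilon_jZ_n .$$

The three variances are at most $\sigma^2N$, $4\sigma^2N$ and $2\sigma^2\sum P_{nj}^2\le2\sigma^2N$. The other part of $V$ is an average of bounded independent terms. So $E|V-EV|\le C/\sqrt N$, and integration over $\xi$ proves (a). ∎

### Proof of Theorem 3.5

Hold $\kappa$ and $\eta$ fixed at first.

*The choice of weight.* Let $\bar p_l$ be defined like $p_l$, with $q$ in place of $Q$. These numbers are nonrandom. The normalizing sum is at least $\gamma/2$, so $p_l$ is a Lipschitz function of the $Q(f_j)$. Thus $E|p_l-\bar p_l|\to0$. Since $|B_J^{(l)}|\le CN$,

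$$E\max_J\Big|B_J-\sum_l\bar p_lB_J^{(l)}\Big|=o(N).\tag{A6}$$

By the choice of the net, $\min_jq(f_j)\le q(f)+\gamma/2$. So $\bar p_l>0$ forces $q(f_l)<q(f)+\gamma$, and hence $\|f_l-f\|_*<\delta$. Every weight with $\bar p_l>0$ therefore has defect at most $\eta$. Proposition 3.2 gives

$$|EB_J-E(\varepsilon,[g_J])|\le N(\kappa\eta+o(1)).$$

*The clipping.* Put

$$\tau^2=\kappa^{-1}+\sup_{\mathcal F}E\varepsilon_1^21(\varepsilon_1^2>\kappa),\qquad Z=\sum_n\varepsilon_n^21(\varepsilon_n^2>\kappa).$$

If $|g_n|>\kappa$ and $\varepsilon_n^2\le\kappa$, then $|\varepsilon_n|\le|g_n|/\sqrt\kappa$. So for every vector $g$,

$$|(\varepsilon,g-[g])|\le\kappa^{-1/2}\|g\|^2+\|g\|\sqrt Z\le2\tau\|g\|^2+Z/\tau,\tag{A7}$$

and $EZ/\tau\le\tau N$.

The left side of (3.3) is thus at most $2\tau+\kappa\eta+o(1)$. Since $\tau\to0$ as $\kappa\to\infty$, we can make $2\tau+\kappa\eta\le1/j$ by choosing $\kappa$ and then $\eta$. Take an increasing sequence $N_j$ beyond which the corresponding $o(1)$ is at most $1/j$. Use the $j$th choice for $N_j\le N<N_{j+1}$. This proves (3.3).

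Finally, $E\hat\sigma^2=\sigma^2$ and $E\|H\varepsilon\|^2=M\sigma^2$. So the bias of $\widehat{\mathrm{PE}}(J)$ is $-2\{EB_J-E(\varepsilon,g_J)\}$. Also

$$\|g_J\|^2\le2\,\mathrm{ME}(J)+2\|\varepsilon\|^2,\tag{A8}$$

which gives $N+E\|g_J\|^2\le C\,E\,\mathrm{PE}(J)$. ∎

### Proof of Theorem 4.1

Fix $\kappa$, $\eta$, $R$ and one weight whose defect is at most $\eta$. Put $\Lambda=2A\|k\|_\infty$, $\langle v,w\rangle=(v,w)/N$, $\|v\|_N^2=\langle v,v\rangle$ and $\varepsilon^{(j)}=y^{(j)}-\mu^*$. For $j\le Rb$,

$$\|\varepsilon^{(j)}-\varepsilon\|_N\le RbA/\sqrt N=o(1).\tag{A9}$$

*Step 1: the law hardly changes along the chain.* Let $P_j$ be the law of $y^{(j)}$. Then

$$\frac{dP_1}{dP_0}=\frac1N\sum_n\chi(\varepsilon_n),\qquad \chi(x)=\frac1{2Af(x)}\int_{-A}^Af(x-a)\,da .$$

Here $E\chi=1$, and $E\chi^2\le C_A$ by Jensen's inequality. So $\int|dP_1-dP_0|\le\sqrt{C_A/N}$. Every step applies the same Markov kernel, which contracts total variation. Hence $\int|dP_j-dP_0|\le Rb\sqrt{C_A/N}=o(1)$.

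By the Cauchy-Schwarz inequality,

$$|E\Phi(y^{(j)})-E\Phi(y)|^2\le\int|dP_j-dP_0|\ \int\Phi^2\,(dP_j+dP_0).$$

Using (A9), for Borel $\Phi$ with $|\Phi(y)|\le C(1+\|y-\mu^*\|_N)$ we get

$$E\Phi(y^{(j)})=E\Phi(y)+o(1).\tag{A10}$$

*Step 2: the batch averages are accurate.* Let $\omega_j=E[z_j\mid y^{(j)}]$. Let $v^*(y^{(j)})$ be the vector of signs of $\omega_j-\varepsilon^{(j)}$. Then

$$\frac1N E\sum_n|\omega_{jn}-\varepsilon_n^{(j)}|=E\,s_jv^*_{\nu_j}(y^{(j)})-E\langle\varepsilon^{(j)},v^*(y^{(j)})\rangle .$$

Apply (A10) to the first term after conditioning on $y^{(j-1)}$, and to the second term directly. The difference becomes $E\,s\,v^*_\nu(\tilde y)-E\langle\varepsilon,v^*(y)\rangle+o(1)$. By Proposition 3.2,

$$\frac1N E\sum_n|\omega_{jn}-\varepsilon_n^{(j)}|\le\eta+o(1).\tag{A11}$$

Let $\mathcal G_j$ be generated by $y^{(j)}$ and the draws $(\nu_{j'},a_{j'})$ with $j'>j$. These fields decrease with $j$, and $z_j$ is $\mathcal G_{j-1}$-measurable. The later draws are independent of $(z_j,y^{(j)})$, so $E[z_j\mid\mathcal G_j]=\omega_j$. Also $v_{uJ}$ is $\mathcal G_j$-measurable for every $j\le ub$.

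It follows that the variables $\langle z_j-\omega_j,v_{uJ}\rangle$ in batch $u$, taken in decreasing order of $j$, are martingale differences bounded by $2\Lambda\kappa$. Azuma's inequality and a union bound over $J$ show that the expected maximum of their absolute averages is at most $C\sqrt{\log N/b}=o(1)$. Put

$$T_u=\max_J|\langle\bar z_u-\varepsilon,v_{uJ}\rangle| .$$

With (A9) and (A11) we obtain

$$ET_u\le\kappa\eta+o(1).\tag{A12}$$

*Step 3: a pass is accurate at a typical stage.* Consider a pass of length $R$. Let $w_u$ be its vector just before stage $u$, so that $w_R=0$, and let $w_0$ be its final vector. Put

$$\Delta_u=\max_J|\langle\varepsilon-w_u,v_{uJ}\rangle| .$$

The vector $v$ chosen at stage $u$ satisfies $\langle\varepsilon-w_u,v\rangle\ge\Delta_u-2T_u$ and $\|v\|_N\le\kappa$. Therefore

$$\|w_{u-1}-\varepsilon\|_N^2\le\|w_u-\varepsilon\|_N^2-\frac{2(\Delta_u-2T_u)}{\kappa\sqrt R}+\frac1R .$$

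Sum over $u$, take expectations and use (A12):

$$\frac1R\sum_{u=1}^RE\Delta_u\le\frac{\kappa(1+\sigma^2)}{2\sqrt R}+2\kappa\eta+o(1).\tag{A13}$$

*Step 4: transfer to the original data.* For a chain started at a point $y$, let $\Phi_\ell(y)$ be the expectation, over the draws, of

$$\max_J|\langle W_\ell-(y-\mu^*),[g_J(y)]\rangle| .$$

It is at most $\kappa(\sqrt R+\|y-\mu^*\|_N)$. Now $w_u$ is exactly the result of a pass of length $R-u$ on the chain started at $y^{(ub)}$. By (A9) and (A10),

$$E\Delta_u=E\Phi_{R-u}(y^{(ub)})+o(1)=E\Phi_{R-u}(y)+o(1).$$

As $u$ runs from 1 to $R$, the length $R-u$ runs through $0,\dots,R-1$. By the triangle inequality, the right side of (A13) therefore bounds $N^{-1}E\max_J|B_J^{(l)}-(\varepsilon,[g_J])|$.

*Step 5: conclusion.* Here $|B_J^{(l)}|\le N\kappa\sqrt R$, so (A6) still holds. Steps 1 to 4 apply to every $l$ with $\bar p_l>0$. Together with (A7), the left side of (4.2) is at most

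$$3\tau+\frac{\kappa(1+\sigma^2)}{2\sqrt R}+2\kappa\eta+o(1).$$

Choose $\kappa$, then $R$ and $\eta$, and let them vary slowly with $N$ as in the previous proof. This proves (4.2).

For a nonrandom orthogonal projection $P$, we have $(\varepsilon,P\varepsilon)=\sigma^2\,\mathrm{tr}P+o_p(N)$ uniformly. Indeed, the off-diagonal part has variance at most $2\sigma^4N$, and the diagonal part obeys the weak law by uniform integrability. Taking $P=H$ and $P=I-H$ gives

$$\widehat{\mathrm{PE}}(J)-\mathrm{PE}(J)=-2\{B_J-(\varepsilon,g_J)\}+o_p(N),$$

with a remainder free of $J$. By (A8), $\max_J(N+\|g_J\|^2)/\mathrm{PE}(J)=O_p(1)$. This gives the first ratio statement.

If all the ratios lie within $x<1$ of 1, then $\mathrm{PE}(\hat J)\le\frac{1+x}{1-x}\min_J\mathrm{PE}(J)$. This gives the second. ∎

### Proof of Theorem 5.1

Let $f$ be the density of a centered unit exponential plus an independent $N(0,\sigma_0^2)$ variable. Let $\mathcal F$ consist of $f(x)$ and $f(-x)$. This family has the stated properties.

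For $U,V$ i.i.d. from $f$, put $c=E(U+V)|U-V|$. The minimum of two unit exponentials has mean $1/2$ and is independent of their absolute difference, which is unit exponential. So $c=1$ when $\sigma_0=0$. Fix $\sigma_0>0$ small enough that $c>0$.

Each variable will be the indicator of its own block of one or two cases. Blocks are independent. In each block draw $U,V$ and an independent $\Theta\sim N(0,T^2)$. The responses can be explained in two ways:

| Block | Responses | First: mean; errors | Second: mean; errors |
|---|---|---|---|
| pair | $\Theta+U,\ \Theta+V$ | $\Theta$; $U,V$ | $\Theta+U+V$; $-V,-U$ |
| single | $U-V$ | $-V$; $U$ | $U$; $-V$ |

Call the two error vectors $\varepsilon$ and $\varepsilon'$.

In the first explanation the errors are i.i.d. from $f(x)$ and independent of the coefficients. So it is a mixture over $\beta^*$ of models in our class.

In the second the errors are i.i.d. from $f(-x)$. For fixed $N$, let $T\to\infty$. The joint law of coefficients and errors then comes arbitrarily close, in total variation, to the law in which the pair means are $\Theta$. That law is also a mixture over $\beta^*$.

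For (a), use $M$ pairs. For every $J$, fit both members of a pair by their average minus their absolute difference. Then $g=|U-V|$ on both cases. The pair contributes $2(U+V)|U-V|$ to $(\varepsilon-\varepsilon',g)$, with mean $2c$.

For (b), use $N-M$ pairs and $2M-N$ singles. Keep all the pair variables, and delete a single variable when its response is positive. Then $g$ is zero on pairs and $(U-V)_+$ on singles. A single contributes $(U+V)(U-V)_+$, which has mean $c/2$ by exchangeability.

In both cases $g$ does not involve the $\Theta$'s, and $E\|g\|^2=O(N)$. By the law of large numbers, $N^{-1}\|g\|^2$ has a finite limit and $N^{-1}(\varepsilon-\varepsilon',g)$ has a positive limit, both in $L^1$.

Suppose statistics $B$ satisfied (4.2) uniformly. Average over the two mixtures, taking $T=T_N$ large enough that the total variation error tends to zero. Then both $B-(\varepsilon,g)$ and $B-(\varepsilon',g)$ would be $o_p(N)$. This contradicts the positive limit.

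Suppose instead that $B$ satisfied (3.3), with $\sup EB^2<\infty$ for each $N$. Under the two mixtures, $EB$ would be within $o(N)$ of $E(\varepsilon,g)$ and $E(\varepsilon',g)$ respectively, whatever the value of $T$. These two targets do not depend on $T$. For fixed $N$, the two laws of $y$ merge in total variation as $T\to\infty$. By the second moment bound, the two values of $EB$ merge as well. Thus $E(\varepsilon-\varepsilon',g)=o(N)$, which is again a contradiction. ∎
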